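\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2.2cm]{geometry}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\norm}[1]{\|#1\|}

\title{Memoryless acceleration of the gradient method\\ for quasi-self-concordant convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On convex quadratics, suitable steplengths make the gradient method as fast as a momentum method. We prove that this remains true, up to logarithmic factors and a factor measuring the nonlinearity, for $L$-smooth convex functions whose Hessian changes by at most a factor $e^{Mr}$ over a distance $r$. This class contains the logistic loss with arbitrary data. If a minimizer lies within distance $R$ of the initial guess, then positive steplengths, fixed in advance from $L$ and $MR$, reach an accuracy $\varepsilon\le LR^2/(1+MR)$ in $\widetilde O(\sqrt{(1+MR)LR^2/\varepsilon})$ iterations, in every dimension. No past iterate or gradient is stored. The same bound holds with high probability for mini-batch gradients, when the noise of one sample is bounded by $\sigma$. Beyond one sample per iteration, this takes $\widetilde O((1+MR)^2\sigma^2R^2/\varepsilon^2)$ samples, each used once. The proof shows that a slightly deformed Chebyshev cycle of length $K$ tolerates relative variations of the Hessian of size $1/\mathrm{polylog}(K)$.
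\end{abstract}

{\small
{\bf Keywords:} Gradient-type methods, Chebyshev steplengths, convex optimization, stochastic gradients

{\bf AMS Subject Classification:} 65K05, 65F10, 90C25, 90C06, 90C15}

\section{Introduction}\label{sec:intro}

We consider the minimization of a smooth convex function $f$ of $n$ variables by the iteration
\begin{equation}\label{eq:gm}
x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k),\qquad \alpha_k>0,
\end{equation}
where $g_k$ may be replaced by an estimate computed from random samples. The only vector that \eqref{eq:gm} carries from one step to the next is the iterate. Let $L$ be a Lipschitz constant of $\nabla f$ and let $R$ bound the initial distance to a minimizer. The constant steplength $1/L$ reaches accuracy $\varepsilon$ in $O(LR^2/\varepsilon)$ iterations. Momentum reduces this to $O(\sqrt{LR^2/\varepsilon})$ \cite{Nesterov}, an order which in high dimension is optimal already for quadratics \cite{NY}. For strongly convex functions with condition number $\kappa$, the corresponding orders are $\kappa$ and $\sqrt\kappa$.

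Chehab, Kemlin, Raydan and Saad \cite{CKRS} recently proposed to speed up \eqref{eq:gm} without keeping a history. They view it as a shifted power method and call a few Lanczos steps when the gradient comes close to an eigenvector of the Hessian. Since conjugate gradients already handle quadratics, their interest lies in non-quadratic convex functions, such as the logistic loss. They also argue that methods without memory are well suited to objectives that are sampled afresh at each iteration. For non-quadratic functions they obtain convergence without a rate. This raises the question of whether a method without memory can provably attain the accelerated rate on such functions, with exact or with sampled gradients.

For quadratics the answer is classical. One takes the inverses of Chebyshev nodes as steplengths \cite{Young}, in the stable order of Lebedev and Finogenov \cite{LF}. Agarwal, Goel and Zhang \cite{AGZ} bounded the partial products of this ordering and deduced stability under additive perturbations. Schedules for quadratics with sampled gradients are studied in \cite{Kelner,LongTails,SampleCost}.

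For general smooth convex functions the picture is different. The silver schedule of Altschuler and Parrilo \cite{AP1,AP2} lowers the exponent of $\kappa$, or of $LR^2/\varepsilon$, from $1$ to $\log_{1+\sqrt2}2\approx0.786$. In the strongly convex case, Jeong and Hong showed that no predetermined schedule has a better exponent (see \cite[Appendix G]{Breaks}), and the adaptive rule of \cite{Breaks} reaches $40/51\approx0.784$. Some structure is therefore needed for a predetermined schedule to reach $1/2$. This exponent is known for separable functions with random steplengths \cite{AP3}, and for logistic regression on linearly separable data \cite{WBTY,WMB}. He and Jiang \cite{HeJiang} used Chebyshev-type blocks of steps to find stationary points of nonconvex functions in $O(\varepsilon^{-7/4})$ iterations.

In this paper we obtain the exponent $1/2$ under the following assumption. There is a point $x^*$ with $\nabla f(x^*)=0$ at distance at most $R$ from the initial guess, $f$ is $C^2$ near the ball $\B=\{x:\norm{x-x^*}\le2R\}$, and
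\begin{equation}\label{eq:qsc}
0\preceq\nabla^2f(x)\preceq LI,\qquad
\nabla^2f(x')\preceq e^{M\norm{x-x'}}\,\nabla^2f(x)\qquad\text{for all }x,x'\in\B .
\end{equation}
The second condition is called quasi-self-concordance. It originates in the work of Bach \cite{Bach} and is a standard hypothesis for Newton-type methods \cite{Carmon,Doikov}. It holds with $M=\max_i\norm{z_i}$ for the logistic loss $\sum_i\log(1+e^{-y_iz_i^\top x})$ with arbitrary labels $y_i=\pm1$. It holds with $M=2\max_i\norm{z_i}$ for $\log\sum_ie^{z_i^\top x+b_i}$, and with $M=1$ for $\sum_ib_i(e^{x_i}-x_i)$, $b_i>0$. Adding a convex quadratic preserves it. In particular, it covers the first two test functions of \cite{CKRS}.

Under \eqref{eq:qsc} we construct steplengths, depending only on $L$ and $MR$, such that
\begin{equation}\label{eq:main}
f(x_T)-f(x^*)\le C\,(1+MR)\,\frac{LR^2\log^{12}T}{T^2}
\end{equation}
along a prescribed, geometrically growing sequence of times $T$ (Theorem~\ref{thm:main}). The constant $C$ is universal. In particular, the bound involves neither the dimension nor the smallest eigenvalue of any Hessian. With sampled gradients whose noise is bounded by $\sigma$, the same steplengths work with suitable batch sizes (Theorem~\ref{thm:stoch}). For bounded $MR$, the numbers of iterations and samples then match those of accelerated stochastic approximation \cite{Lan}, up to logarithms. To our knowledge, both results are new even for the logistic loss.

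The difficulty is that a Chebyshev cycle of length $K$ contains steplengths of order $K^2/L$. A direct perturbation estimate then requires the Hessian to vary by $O(L/K^2)$ during the cycle, whereas \eqref{eq:main} forces us to allow variations of order $L/\mathrm{polylog}(K)$. We combine three ingredients. A concave deformation of the nodes makes runs of consecutive steps damp the large eigenvalues. An expansion of the gradient around the \emph{last} point of each dyadic block removes the longest step from the error term. Finally, weights read off the binary digits of the iteration index control the feedback between errors at different scales.

Section~\ref{sec:quad} defines the steplengths and studies them on quadratics. Section~\ref{sec:convex} states what one cycle achieves on a non-quadratic function and derives the main results. Section~\ref{sec:analysis} proves the statement about one cycle. Throughout, $C$ and $c$ denote positive universal constants that may change from line to line.

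\section{Damped Chebyshev cycles for quadratic functionals}\label{sec:quad}

\textbf{The steplengths.} For an integer $j\ge1$, let $2^{v(j)}$ be the largest power of two dividing $j$, and put
\[
t_j=4^{v(j)},\qquad j^-=j-2^{v(j)} .
\]
We define nodes by the Lebedev--Finogenov splitting
\[
\xi_1=1,\qquad \xi_{2j}=\tfrac12\big(1-\sqrt{1-\xi_j}\big),\qquad \xi_{2j+1}=1-\xi_{2j}\qquad(j\ge1).
\]
Then $\xi_j\in[1/2,1]$ for odd $j$. If $\xi_j=\sin^2\varphi$ with $0<\varphi\le\pi/2$, then $\xi_{2j}=\sin^2(\varphi/2)\ge\xi_j/4$. Hence
\begin{equation}\label{eq:xi}
\frac1{2t_j}\le\xi_j\le\frac{\pi^2}{4t_j}\le\frac5{2t_j}.
\end{equation}
Fix an integer $\ell\ge2$ and let $K=2^\ell$. For $L=1$, the \emph{cycle of depth $\ell$} uses the steplengths
\begin{equation}\label{eq:steps}
\alpha_j=\xi_j^{-(1-1/\ell)},\qquad j=1,\dots,K-1 .
\end{equation}
It is convenient to add a void step, with $\alpha_0=t_0=0$, so that the cycle leads from $x_0=x_1$ to $x_K$. Since $\xi_j\ge4^{-\ell}$, we have
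\begin{equation}\label{eq:size}
\frac{t_j}{10}\le\alpha_j\le2t_j\quad(j<K),\qquad \frac{K^2}{40}\le\alpha_{K/2}\le\sum_{j<K}\alpha_j\le K^2 .
\end{equation}

\textbf{Partial products.} For an interval $I$ of integers, put
\[
P_I(\lambda)=\prod_{k\in I}(1-\alpha_k\lambda),\qquad Z_I(y)=\prod_{k\in I,\ k\ge1}(1-y/\xi_k).
\]
On a quadratic with Hessian $A$, the gradients satisfy $g_j=P_{[i,j)}(A)g_i$. We begin with the undeformed products $Z_I$. Estimates of this kind go back to \cite{LF,AGZ}, and we prove the version we need.

\begin{lemma}\label{lem:Z}
Let $y=\sin^2\theta$ with $0<\theta\le\pi/2$.
\begin{itemize}
\item[(a)] If $j^-\le k<j$, then $|Z_{(k,j)}(y)|\le1$.
\item[(b)] If $1\le i\le j<i+2^{v(i)}$, then $|Z_{[i,j)}(y)|\le8\max(1,t_iy)$.
\item[(c)] For $h\ge0$, $Z_{[1,2^h)}(y)=\prod_{0\le s<h}\cos^2(2^s\theta)\le\min(1,4^{-h}/y)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\psi(y)=4y(1-y)$. Its $h$-th iterate is $\psi^h(y)=\sin^2(2^h\theta)$. The nodes $\xi_{2q}$ and $\xi_{2q+1}$ are the roots of $\psi(y)=\xi_q$, so induction on $h$ gives
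\begin{equation}\label{eq:block}
Z_{[q2^h,(q+1)2^h)}(y)=1-\psi^h(y)/\xi_q\qquad(q\ge1).
\end{equation}
For odd $q$ this has modulus at most $1$. The interval in (a) is a disjoint union of such blocks, which proves (a). Taking $q=1$ gives the product in (c), and that product equals $\sin^2(2^h\theta)/(4^h\sin^2\theta)$.

For (b), we first show that
\begin{equation}\label{eq:prefix}
\sup_{[0,1]}|Z_{[q2^h,j)}|\le4^h\xi_j/\xi_q\qquad\text{for }q2^h\le j<(q+1)2^h .
\end{equation}
This is trivial for $h=0$. If $j$ lies in the first half of the block, induction gives the bound $4^{h-1}\xi_j/\xi_{2q}$. If $j$ lies in the second half, the first half contributes at most $\xi_{2q+1}/\xi_{2q}$ by \eqref{eq:block}, and the rest at most $4^{h-1}\xi_j/\xi_{2q+1}$. In both cases \eqref{eq:prefix} follows from $\xi_{2q}\ge\xi_q/4$.

Now write $i=q2^h$ with $q$ odd. Let $s\le h$ be the largest integer with $4^sy\le1$, and let $j'=\lfloor j/2^s\rfloor$. By \eqref{eq:block} and \eqref{eq:prefix},
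\[
|Z_{[i,j'2^s)}(y)|=|Z_{[q2^{h-s},j')}(\psi^s(y))|\le2\cdot4^{h-s}\xi_{j'} .
\]
Consider the remaining factors, if any. The one with index $j'2^s$ has modulus at most $1/\xi_{j'}$, because $\xi_{j'2^s}\ge4^{-s}\xi_{j'}$. The others have $v(k)<s$ and lie in $[0,1]$ by \eqref{eq:xi}. Thus $|Z_{[i,j)}(y)|\le2\cdot4^{h-s}$. Either $s=h$ or $4^{-s}<4y$, and (b) follows.
\end{proof}

The exponent $1-1/\ell$ in \eqref{eq:steps} shortens each step by a factor of at most $4$. In return, it makes the partial products decay in $\lambda$.

\begin{lemma}\label{lem:P}
Let $\lambda\in[0,1]$ and $1\le j\le K$.
\begin{itemize}
\item[(a)] If $j^-\le k<j$ and $0\le s\le3/2$, then $\lambda^s|P_{(k,j)}(\lambda)|\le C\big(\ell/(j-k)\big)^{2s}$.
\item[(b)] If $1\le i<j<i+2^{v(i)}$, then $|P_{[i,j)}(\lambda)|\le C\ell^2t_i/(j-i)^2$.
\item[(c)] $|P_{[0,j)}(\lambda)|\le8$ and $|1-P_{[0,j)}(\lambda)|\le C\min(1,K^2\lambda)$.
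\item[(d)] $|P_{[0,K)}(\lambda)|\le(1+cK^2\lambda)^{-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $\lambda>0$. Write $\lambda=y^{1-1/\ell}$. Then $y\le\lambda$, and $y\ge\lambda/16$ if $\lambda\ge K^{-2}$. With $u=y/\xi_k$, the $k$-th factor of $P_I(\lambda)$ is $1-u^{1-1/\ell}$. Its modulus is at most $|1-u|$, and it is at most $u^{-1/\ell}|1-u|$ if $u\ge1$. In particular, $|P_I(\lambda)|\le|Z_I(y)|$.

Let $h$ be the least integer with $4^h\ge5/y$. By \eqref{eq:xi}, every positive multiple $k$ of $2^h$ has $u\ge2$. An interval $I\subset[1,K)$ contains at least $|I|\sqrt y/5-1$ such multiples. Moreover $|I|\sqrt y\ge|I|\sqrt\lambda/4-1$, since $|I|\le K$. Therefore
\begin{equation}\label{eq:damp}
|P_I(\lambda)|\le C\,|Z_I(y)|\exp\big(-c\,(|I|+1)\sqrt\lambda/\ell\big).
\end{equation}
Parts (a) and (b) follow from \eqref{eq:damp} and Lemma~\ref{lem:Z}(a),(b) by maximizing over $\lambda$. In (b) we also use $(j-i)^2\le t_i$.

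For (c), split $[1,j)$ at the largest power of two not exceeding $j$. Lemma~\ref{lem:Z}(b),(c) then gives the bound $8$. If $\lambda\le K^{-2}$, all factors lie in $[0,1]$, and \eqref{eq:size} gives $0\le1-P_{[0,j)}(\lambda)\le K^2\lambda$. This proves (c).

If $\lambda\le K^{-2}$, the factor with index $K/2$ gives $0\le P_{[0,K)}(\lambda)\le1-K^2\lambda/40$. If $\lambda\ge K^{-2}$, then $y=\sin^2\theta$ with $\theta\ge1/(4K)$, so $2^s\theta\in[1/8,\pi/2]$ for some $0\le s<\ell$. Lemma~\ref{lem:Z}(c) yields $|P_{[0,K)}(\lambda)|\le\min\big(\cos^2(1/8),16/(K^2\lambda)\big)$. These two bounds imply (d).
\end{proof}

\textbf{Weights.} A short step matters more when it closely precedes a long one, which amplifies its errors. This happens when its index contains a long run of ones in binary. If the maximal runs of ones in the binary expansion of $j$ have lengths $a_1,a_2,\dots$, we set
\begin{equation}\label{eq:weights}
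\omega_j=\prod_s\max\big(1,4^{a_s}/\ell^2\big),\qquad w_j=\omega_jt_j\qquad(1\le j\le K).
\end{equation}
Note that $w_K=K^2$ and $\alpha_j\le2w_j$. Lemma~\ref{lem:w} below shows that $\sum_{j\le K}w_j^{2/3}\le CK^{4/3}$.

\begin{remark}[Multigrid analogy]
The levels $v(j)=0,1,0,2,0,1,0,\dots$ are visited as in a W-cycle. A step of level $h$ acts on eigenvalues of order $4^{-h}$, and the steps around it serve as pre- and post-smoothers. This is a multilevel counterpart of the two-grid analogy drawn in \cite{CKRS}.
\end{remark}

\section{Extension to non-quadratic convex functions}\label{sec:convex}

\subsection{The effect of one cycle}

We allow an error $e_j$ in each gradient. For $L=1$, a cycle of depth $\ell$ reads
\begin{equation}\label{eq:cycle}
x_{j+1}=x_j-\alpha_j(g_j+e_j),\qquad g_j=\nabla f(x_j),\qquad j=0,\dots,K-1,
\end{equation}
with $e_0=0$. We say that the errors have \emph{level} $\nu\ge0$ if, for $1\le j<K$,
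\begin{equation}\label{eq:tol}
\norm{e_j}\le\nu\,\ell^{-10}\,(K^2/w_j)^{1/3}\qquad\text{whenever }x_j\in\B .
\end{equation}
By Lemma~\ref{lem:w}(a), as long as the iterates stay in $\B$ this implies
\begin{equation}\label{eq:errsum}
\sum_jw_j\norm{e_j}\le C\ell^{-10}K^2\nu .
\end{equation}
The following proposition is the central estimate of the paper. It is proved in Section~\ref{sec:analysis}.

\begin{proposition}\label{prop:cycle}
There are positive universal constants $c_0,C_1,C_2,C_3$ with the following property. Assume \eqref{eq:qsc} with $L=1$, and run the cycle \eqref{eq:cycle} with errors of level $\nu$. Put $r=C_1K^2(\norm{g_0}+\nu)$. Suppose that the ball of radius $r$ about $x_0$ lies in $\B$, and that $2Mr\le c_0\ell^{-12}$. Then:
\begin{itemize}
\item[(a)] $\sum_{j<K}\norm{x_{j+1}-x_j}\le r$;
\item[(b)] $\norm{g_K}^2\le\norm{g_0}^2+C\nu^2$;
\item[(c)] $f(x_K)+C_2K^2\norm{g_K}^2\le f(x_0)+C_2K^2\norm{g_0}^2-\frac1{80}K^2\norm{g_0}^2+CK^2\nu^2$;
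\item[(d)] if $\nabla^2f(x_0)\succeq C_3K^{-2}I$, then $\norm{g_K}\le\frac12\norm{g_0}+C\nu$.
\end{itemize}
\end{proposition}

In other words, $K$ gradient steps achieve the progress of a single step of length about $K^2$. The distance traveled may be as large as $1/M$, up to a power of $\log K$.

\subsection{Global acceleration}

The condition on $r$ allows deeper cycles as the gradient decreases. Algorithm~\ref{alg:main} increases the depth on a fixed timetable. It involves a universal constant $\Theta$, which is chosen in the proof of Theorem~\ref{thm:main}.

\begin{algorithm}[ht]
\caption{Gradient method with damped Chebyshev cycles}\label{alg:main}
\begin{algorithmic}[1]
\State Input: an initial guess $x$ and the numbers $L$ and $MR$. Set $N_\ell=\lceil\Theta(1+MR)\rceil\,\ell^{12}$.
\State Repeat $N_2$ times: $x\gets x-L^{-1}\nabla f(x)$ \Comment{Warm-up}
\For{$\ell=2,3,\dots$} \Comment{Phase $\ell$}
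  \For{$i=1,\dots,N_\ell$} \Comment{One cycle of depth $\ell$}
    \For{$j=1,\dots,2^\ell-1$}
      \State $x\gets x-L^{-1}\xi_j^{-(1-1/\ell)}\,\nabla f(x)$
    \EndFor
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There are positive universal constants $\Theta,\beta,\vartheta$ with the following property. Assume \eqref{eq:qsc}, start Algorithm~\ref{alg:main} within distance $R$ of $x^*$, and put
\[
\Gamma_\ell=\frac{\beta LR}{N_\ell\,4^\ell},\qquad \nu_\ell=\frac{\vartheta\,\Gamma_\ell}{\sqrt{N_\ell}} .
\]
Let the gradients be exact or, more generally, let their errors at points of $\B$ have norm at most $LRN_2^{-3/2}$ in the warm-up and level $\nu_\ell$ in phase $\ell$. Then all iterates lie in $\B$, and the following hold.
\begin{itemize}
\item[(a)] If phase $\ell$ ends after $T$ iterations in total, then $\norm{\nabla f(x_T)}\le\Gamma_{\ell+1}$ and
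\[
f(x_T)-f(x^*)\le2R\,\norm{\nabla f(x_T)}\le C(1+MR)\frac{LR^2\log^{12}T}{T^2}.
\]
\item[(b)] Let $0<\varepsilon\le LR^2/(1+MR)$ and $\Lambda=\log(2LR^2/\varepsilon)$. Stop after the first phase $\ell$ with $2R\Gamma_\ell\le\varepsilon$. Then $f(x_T)-f(x^*)\le\varepsilon$, and
\[
T\le C\Lambda^6\sqrt{(1+MR)LR^2/\varepsilon}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Dividing $f$ by $L$, we may assume $L=1$. Write $f^*=f(x^*)$. By convexity, $f(x)-f^*\le2R\norm{\nabla f(x)}$ on $\B$. We will choose first $\vartheta\le1$ small, then $\beta\ge368$ large, and finally $\Theta\ge\beta$ large. Until then, the constants $C$ do not depend on these three.

\emph{The warm-up.} Let $N=N_2$, an even number not smaller than $4096$, and let $\nu=RN^{-3/2}$. Averages of the Hessian along segments in $\B$ lie between $0$ and $I$. Hence $\norm{x_{k+1}-x^*}\le\norm{x_k-x^*}+\nu$, and all warm-up iterates are within $(1+1/64)R$ of $x^*$. Likewise $g_{k+1}=(I-H)g_k-He_k$ with $0\preceq H\preceq I$. Convexity of the square in an eigenbasis of $H$, and smoothness of $f$, give
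\[
\norm{g_{k+1}}^2\le\norm{g_k}^2+\nu^2,\qquad f(x_{k+1})\le f(x_k)-\tfrac12\norm{g_k}^2+\tfrac12\nu^2 .
\]
Suppose that $\norm{g_N}^2>2N\nu^2=2R^2/N^2$. Then $\norm{g_k}^2\ge\frac12\norm{g_N}^2\ge2\nu^2$ for all $k\le N$. The gaps $F_k=f(x_k)-f^*$ therefore satisfy
\[
F_{k+1}\le F_k-\tfrac14\norm{g_k}^2\le F_k-F_k^2/(16R^2),
\]
so $F_k\le16R^2/k$. Summing the decrease over the last $N/2$ steps gives $N\norm{g_N}^2/16\le32R^2/N$. In all cases, then, $\norm{g_N}\le23R/N\le\Gamma_2$.

\emph{Proposition~\ref{prop:cycle} applies to every cycle.} We show by induction that each cycle starts within $\sqrt2R$ of $x^*$, and that phase $\ell$ starts with a gradient of norm at most $\Gamma_\ell$. Consider a cycle of phase $\ell$, and suppose that the proposition applied to all earlier cycles. By its part (b), the gradient at the start of this cycle satisfies
\[
\norm{g_0}^2\le\Gamma_\ell^2+CN_\ell\nu_\ell^2=(1+C\vartheta^2)\Gamma_\ell^2\le4\Gamma_\ell^2 .
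\]
Thus $r\le3C_1\beta R/N_\ell$. For large $\Theta$ we get $r\le R/2$ and $2Mr\le c_0\ell^{-12}$. Since $\sqrt2+1/2<2$, the proposition applies and the cycle stays in $\B$.

Within the cycle $g_j^\top(x_j-x^*)\ge0$, and so
\[
\norm{x_{j+1}-x^*}^2\le\norm{x_j-x^*}^2+4R\alpha_j\norm{e_j}+\norm{x_{j+1}-x_j}^2 .
\]
By \eqref{eq:errsum} and Proposition~\ref{prop:cycle}(a), the cycle increases the squared distance to $x^*$ by at most $CRK^2\nu_\ell+r^2$. Over the whole phase these bounds add up to at most
\[
C\beta^2R^2N_\ell^{-1/2}\le C\beta^2R^2\,\Theta^{-1/2}\ell^{-6}.
\]
For large $\Theta$ the sum over all phases is at most $R^2/2$. Together with the warm-up bound, this keeps the start of the next cycle within $\sqrt2R$ of $x^*$.

\emph{Decrease of the gradient.} Sum Proposition~\ref{prop:cycle}(c) over the $N_\ell$ cycles of phase $\ell$. If $\Gamma$ is the smallest gradient norm at their starting points, then
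\[
\tfrac1{80}N_\ell K^2\Gamma^2\le2R\Gamma_\ell+CK^2\Gamma_\ell^2,\qquad\text{so}\qquad
\Gamma^2\le C(\beta^{-1}+\Theta^{-1})\Gamma_\ell^2 .
\]
By Proposition~\ref{prop:cycle}(b), the squared gradient norm at the end of the phase is at most $C(\beta^{-1}+\Theta^{-1}+\vartheta^2)\Gamma_\ell^2$. We have
\begin{equation}\label{eq:ratio}
\tfrac14(2/3)^{12}\le\Gamma_{\ell+1}/\Gamma_\ell\le\tfrac14 ,
\end{equation}
so the three constants can be chosen to make this at most $\Gamma_{\ell+1}^2$. The induction is complete.

\emph{Counting.} At the end of phase $\ell$ we have $2^\ell\le T\le3N_\ell2^\ell$. Hence $\Gamma_\ell\le9\beta RN_\ell/T^2$, which proves (a). The last phase in (b) satisfies
\begin{equation}\label{eq:last}
\Gamma_\ell\ge c\,\varepsilon/R .
\end{equation}
This follows from \eqref{eq:ratio} if $\ell>2$, and from the assumption on $\varepsilon$ if $\ell=2$. Thus $N_\ell4^\ell\le CR^2/\varepsilon$ and $\ell\le C\Lambda$. The bound $T\le3\sqrt{N_\ell}\,\sqrt{N_\ell4^\ell}$ now proves (b).
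\end{proof}

For strongly convex functions, the logarithms and the constant $M$ affect only an initial cost that does not depend on the accuracy.

\begin{corollary}\label{cor:sc}
Assume \eqref{eq:qsc} and $\nabla^2f\succeq\mu I$ on $\B$ with $\mu>0$, and let $\kappa=L/\mu$. There are positive steplengths, depending only on $L$, $\mu$ and $MR$, with the following property. For $0<\varepsilon<1$, the iteration \eqref{eq:gm} with exact gradients, started within distance $R$ of $x^*$, reaches $\norm{x_T-x^*}\le\varepsilon R$ with
\[
T\le C\sqrt{(1+MR)\kappa}\,\log^{12}(2\kappa)+C\sqrt\kappa\,\log(1/\varepsilon).
\]
\end{corollary}

\begin{proof}
The bound $R$ on the distance can be halved in $C\sqrt{(1+MR)\kappa}\log^6(2\kappa)$ steps. If $1+MR\le8\kappa$, this is Theorem~\ref{thm:main}(b) with accuracy $\mu R^2/8$. Otherwise $\lceil\kappa\rceil$ steps of length $1/L$ suffice. We repeat this until the current bound $R'$ satisfies $MR'\le1$. The costs are dominated by a geometric series.

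Let $\ell\ge2$ be the least integer with $4^\ell\ge\max(1,C_3)\kappa$. Run Algorithm~\ref{alg:main} with radius $R'$ up to the start of phase $\ell$. This takes at most $C\sqrt\kappa\log^{12}(2\kappa)$ steps and leaves a gradient of norm at most $\Gamma_\ell\le\mu R'$. From then on, use only cycles of depth $\ell$. As long as a cycle starts in $\B$ with $\norm{g_0}\le\Gamma_\ell$, it starts within $\norm{g_0}/\mu\le R'$ of $x^*$, and Proposition~\ref{prop:cycle} applies as before. By its part (d), each cycle halves the gradient norm, at a cost of $2^\ell\le C\sqrt\kappa$ steps.
\end{proof}

\subsection{Sampled gradients}

Suppose now that at each $x\in\B$ we can draw independent estimates $G$ of the gradient with
\begin{equation}\label{eq:oracle}
\mathbb E\,G=\nabla f(x),\qquad \norm{G-\nabla f(x)}\le\sigma\quad\text{almost surely}.
\end{equation}
For the averaged logistic loss, sampling one data point gives \eqref{eq:oracle} with $\sigma=2\max_i\norm{z_i}$. Each step of Algorithm~\ref{alg:main} now uses the mean of a fresh batch.

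\begin{theorem}\label{thm:stoch}
Assume \eqref{eq:qsc} and \eqref{eq:oracle}. Let $\varepsilon$, $\Lambda$ and $T$ be as in Theorem~\ref{thm:main}(b), and let $0<p<1$. There are batch sizes, fixed in advance, for which Algorithm~\ref{alg:main}, started within distance $R$ of $x^*$, gives $f(x_T)-f(x^*)\le\varepsilon$ with probability at least $1-p$. The total number of samples is at most
\[
T+C\,(1+MR)^2\,\frac{\sigma^2R^2}{\varepsilon^2}\,\Lambda^{44}\log\frac{2T}{p}.
\]
\end{theorem}

\begin{proof}
We use Hoeffding's inequality in Hilbert space \cite[Theorem 3.5]{Pinelis}: the mean of $B$ independent centered vectors of norm at most $\sigma$ has norm larger than $s$ with probability at most $2\exp(-Bs^2/(2\sigma^2))$. At a step where Theorem~\ref{thm:main} tolerates an error of norm $s$, take
\[
B=1+\big\lfloor2\sigma^2s^{-2}\log(2T/p)\big\rfloor .
\]
Conditionally on the past, a step taken from a point of $\B$ exceeds its tolerance with probability at most $p/T$. With probability at least $1-p$ no such step occurs, and Theorem~\ref{thm:main} applies.

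It remains to bound the sum of $s^{-2}$ over all steps. By \eqref{eq:tol} and Lemma~\ref{lem:w}(a), one cycle of depth $\ell$ contributes
\[
\ell^{20}\nu_\ell^{-2}\sum_j(w_j/K^2)^{2/3}\le C\ell^{20}\nu_\ell^{-2}.
\]
Phase $\ell$ thus contributes at most $C\ell^{20}N_\ell^2\Gamma_\ell^{-2}\le C(1+MR)^2\ell^{44}\Gamma_\ell^{-2}$. The warm-up contributes $N_2^4/(LR)^2\le CN_2^2\Gamma_2^{-2}$. By \eqref{eq:ratio} the bound for the last phase dominates the sum, and \eqref{eq:last} concludes the proof.
\end{proof}

\begin{remark}[Scope]
These are complexity results, and we have not optimized the constants or the powers of the logarithms. The schedule requires upper bounds on $L$ and $MR$, and $f$ need not decrease at every step. We do not know whether the dependence on $MR$ is sharp. We make no claim about the rate of the Lanczos-based algorithm of \cite{CKRS} itself.
\end{remark}

\section{Detailed analysis of one cycle}\label{sec:analysis}

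This section proves Proposition~\ref{prop:cycle}. We take $L=1$, $\ell\ge2$ and $K=2^\ell$.

\subsection{Preliminaries on the weights}

\begin{lemma}\label{lem:w}
The weights \eqref{eq:weights} have the following properties.
\begin{itemize}
\item[(a)] For $0\le q\le\ell$, $\sum_{j=1}^{2^q}w_j^{2/3}\le C\,2^{4q/3}$. Consequently $\sum_{j=1}^{2^q}w_j\le C4^q$.
\item[(b)] For $1\le m<K$, $\displaystyle\sum_{j\le K:\ j^-\le m<j}\frac{w_j}{(j-m)^2}\le C\ell^3\omega_m$.
\item[(c)] For $1\le i<K$, $\displaystyle\sum_{i<j<i+2^{v(i)}}\frac{w_j}{(j-i)^2}\le C\ell^3\omega_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Define $\omega(u)$ for a binary word $u$ by the same product over its runs of ones.

(a) Write $j<2^q$ with $q$ digits and delete the trailing zeros. The resulting word $u$ determines $j$, and $w_j=4^{q-|u|}\omega(u)$. This word has a unique form $1^{a_0}01^{a_1}0\cdots01^{a_k}$, with $k\ge0$ and $0\le a_s\le\ell$. Hence
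\[
\sum_{1\le j<2^q}w_j^{2/3}\le2^{4q/3}\sum_{k\ge0}4^{-2k/3}\rho^{k+1},\qquad
\rho=\sum_{a=0}^{\ell}\max(4^{-a},\ell^{-2})^{2/3}.
\]
Now $\rho\le(1-4^{-2/3})^{-1}+\ell^{-1/3}<2.46$, while $4^{2/3}>2.51$. The series is therefore bounded by a universal constant. The index $j=2^q$ adds $2^{4q/3}$. The second claim follows from $\sum w_j\le(\sum w_j^{2/3})^{3/2}$.

(b) For each $h\le\ell$, the sum contains at most one $j$ with $v(j)=h$. In binary, $j=u\,1\,0^h$ and $m=u\,0\,u'$ with $|u'|=h$. Let $a$ be the number of leading ones of $u'$. Then
\[
j-m\ge2^{h-a-1},\qquad \omega_j\le4\,\omega(u),\qquad \omega_m\ge\omega(u)\,4^a/\ell^2 .
\]
So $w_j/(j-m)^2\le16\ell^2\omega_m$, and there are at most $\ell+1$ terms.

(c) Write $j=i+m$ with $0<m<2^{v(i)}$. Then $t_j=t_m$. The runs of ones in $j$ are those of $i$ and those of $m$, except that two of them may merge. Merging multiplies the product by at most $\ell^2$, so $w_j\le\ell^2\omega_iw_m$. Applying (a) on each range $2^{q-1}\le m<2^q$ gives $\sum_{m<K}w_m/m^2\le C\ell$.
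\end{proof}

\subsection{Deviation from the quadratic recurrence}

Let $A=\nabla^2f(x_0)$ and $\norm z_A^2=z^\top Az$. We abbreviate $P_I(A)$ to $P_I$, and we put
\[
\tau=K^{-2},\qquad Q=A^{1/2}(A+\tau I)^{-1/2},\qquad \gamma_j=\norm{Qg_j}.
\]
We have $0\preceq Q\preceq I$. Thus $\gamma_j$ measures the gradient after discounting the eigenvalues below $\tau$, on which the cycle has little effect.

Let $\delta=c_0\ell^{-12}$, where $c_0\le1$ will be fixed later. The constants $C$ and $c$ below do not depend on $c_0$. In this subsection and the next, we fix $J\le K$ and assume that
\begin{equation}\label{eq:local}
x_0,\dots,x_J\ \text{lie in a convex subset of }\B\text{ on which }(1-\delta)A\preceq\nabla^2f\preceq(1+\delta)A .
\end{equation}
The average of the Hessian on a segment in that set equals $A+A^{1/2}EA^{1/2}$ for some $E$ with $\norm E\le\delta$, even if $A$ is singular. Hence, for $j,k\le J$,
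\begin{equation}\label{eq:eta}
g_k-g_j=A(x_k-x_j)+A^{1/2}\eta_{k,j},\qquad \norm{\eta_{k,j}}\le\delta\norm{x_k-x_j}_A .
\end{equation}

\begin{lemma}\label{lem:interp}
Assume \eqref{eq:local}. For $j,k\le J$ and $1\le D\le K$,
\[
\norm{x_k-x_j}_A\le2\big(D^{-1}\norm{Q(x_k-x_j)}+D(\gamma_k+\gamma_j)\big).
\]
\end{lemma}

\begin{proof}
Let $z=x_k-x_j$. Take the scalar product of \eqref{eq:eta} with $Q^2z$ and use $Q^2A=A-\tau Q^2$. This gives
\[
(1-\delta)\norm z_A^2\le\norm{Qz}(\gamma_k+\gamma_j)+\tau\norm{Qz}^2 .
\]
The claim follows from $\delta\le1/2$ and $\tau\le D^{-2}$.
\end{proof}

The next lemma compares $g_j$ with the value it would have if $f$ were quadratic on the block $[j^-,j)$. It shows that the nonlinearity has the same effect as gradient errors of relative size $\delta$, up to powers of $\ell$. Define
\[
V_j=\sum_{j^-\le m<j}\frac{t_m\gamma_m}{(j-m)^2},\qquad
W_j=\sum_{j^-\le m<j}\frac{t_m\norm{e_m}}{(j-m)^2}.
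\]

\begin{lemma}\label{lem:defect}
Assume \eqref{eq:local}. For $1\le j\le J$ there is a vector $d_j$ such that
\begin{equation}\label{eq:defect}
g_j=P_{[j^-,j)}\,g_{j^-}+Qd_j,\qquad
\norm{d_j}\le C\delta\ell^4(V_j+\gamma_j+\gamma_0)+C\ell^2W_j .
\end{equation}
\end{lemma}

\begin{proof}
Put $i=j^-$ and $\eta_k=\eta_{k,j}$. We linearize around the last point of the block by setting
\[
\hat g_k=g_j+A(x_k-x_j)=g_k-A^{1/2}\eta_k\qquad(i\le k\le j).
\]
Then $\hat g_j=g_j$, and \eqref{eq:cycle} gives
\[
\hat g_{k+1}=(I-\alpha_kA)\hat g_k-\alpha_kA\big(A^{1/2}\eta_k+e_k\big).
\]
Solve this recurrence from $k=i$. The vector $\eta_i$ occurs twice, and its two contributions add up to
\[
-P_{(i,j)}\big[(I-\alpha_iA)+\alpha_iA\big]A^{1/2}\eta_i=-P_{(i,j)}A^{1/2}\eta_i .
\]
The steplength $\alpha_i$, which can be much larger than $(j-i)^2$, has canceled from this term. Since $A^{1/2}=Q(A+\tau I)^{1/2}$, the identity in \eqref{eq:defect} holds with
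\[
d_j=-(A+\tau I)^{1/2}\Big[P_{(i,j)}\eta_i+\sum_{i<k<j}\alpha_kAP_{(k,j)}\eta_k+\sum_{i\le k<j}\alpha_kA^{1/2}P_{(k,j)}e_k\Big].
\]
We have $\sqrt{\lambda+\tau}\le\sqrt\lambda+1/(j-k)$ for $i\le k<j$. Lemma~\ref{lem:P}(a) and \eqref{eq:size} therefore give
\begin{equation}\label{eq:dj}
\norm{d_j}\le C\ell\,\frac{\norm{\eta_i}}{j-i}+C\ell^3\sum_{i<k<j}\frac{t_k}{(j-k)^2}\,\frac{\norm{\eta_k}}{j-k}+C\ell^2W_j .
\end{equation}

For $i\le k<j$, summing the steps from $x_k$ to $x_j$ gives
\[
\norm{Q(x_k-x_j)}\le2\sum_{k\le m<j}t_m(\gamma_m+\norm{e_m})\le2(j-k)^2(V_j+W_j).
\]
By \eqref{eq:eta} and Lemma~\ref{lem:interp} with $D=j-k$,
\[
\frac{\norm{\eta_k}}{j-k}\le4\delta\,(V_j+W_j+\gamma_k+\gamma_j).
\]
We insert this into \eqref{eq:dj}. For $i<k<j$ we have $t_k=t_{j-k}$, so
\[
\sum_{i<k<j}\frac{t_k}{(j-k)^2}\le\ell\sum_{q\text{ odd}}q^{-2}\le2\ell,\qquad
\sum_{i<k<j}\frac{t_k\gamma_k}{(j-k)^2}\le V_j .
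\]
Also $\gamma_i\le V_j+\gamma_0$, because $t_i\ge(j-i)^2$ when $i\ge1$. Hence
\[
\norm{d_j}\le C\delta\ell^4(V_j+W_j+\gamma_j+\gamma_0)+C\ell^2W_j,
\]
and $\delta\ell^2\le1$ completes the proof.
\end{proof}

\subsection{Accumulation of the deviations}

\begin{lemma}\label{lem:gain}
Assume \eqref{eq:local} and that the errors have level $\nu$. If $c_0$ is below a universal constant, then
\begin{equation}\label{eq:gain}
\sum_{j=1}^Jw_j\norm{d_j}\le C\ell^{-5}K^2(c_0\gamma_0+\nu),\qquad
\sum_{j=1}^Jw_j\norm{g_j-g_0}\le CK^2(\gamma_0+\nu).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal D=\sum_{j=1}^Jw_j\norm{d_j}$ and $\mathcal G=\sum_{j=1}^Jw_j\gamma_j$. We bound each in terms of the other.

The nonzero terms of the sequence $j,\ j^-,\ (j^-)^-,\dots$ are exactly the integers $i\ge1$ with $i\le j<i+2^{v(i)}$. Iterating the identity in \eqref{eq:defect} along this sequence gives
\[
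g_j-P_{[0,j)}g_0=Qd_j+\sum_{i\ge1:\ i<j<i+2^{v(i)}}P_{[i,j)}Qd_i .
\]
By Lemma~\ref{lem:P}(b) and Lemma~\ref{lem:w}(c),
\begin{equation}\label{eq:forward}
\sum_{j=1}^Jw_j\norm{g_j-P_{[0,j)}g_0}
\le\mathcal D+C\ell^2\sum_{1\le i<J}t_i\norm{d_i}\sum_{i<j<i+2^{v(i)}}\frac{w_j}{(j-i)^2}
\le C\ell^5\mathcal D .
\end{equation}
The matrix $Q$ commutes with $P_{[0,j)}$, so Lemma~\ref{lem:P}(c) gives $\norm{QP_{[0,j)}g_0}\le8\gamma_0$. With Lemma~\ref{lem:w}(a), we obtain
\begin{equation}\label{eq:G}
\mathcal G\le CK^2\gamma_0+C\ell^5\mathcal D .
\end{equation}

In the other direction, exchange the order of summation and use Lemma~\ref{lem:w}(b), recalling that $t_0=0$. Together with \eqref{eq:errsum}, this gives
\[
\sum_{j=1}^Jw_jV_j\le C\ell^3\mathcal G,\qquad
\sum_{j=1}^Jw_jW_j\le C\ell^3\sum_{1\le m<J}w_m\norm{e_m}\le C\ell^{-7}K^2\nu .
\]
Lemma~\ref{lem:defect} and \eqref{eq:G} now yield
\[
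\mathcal D\le C\delta\ell^7(\mathcal G+K^2\gamma_0)+C\ell^{-5}K^2\nu
\le Cc_0\mathcal D+C\ell^{-5}K^2(c_0\gamma_0+\nu).
\]
For $Cc_0\le1/2$ this is the first bound in \eqref{eq:gain}. By Lemma~\ref{lem:P}(c) we have $|1-P_{[0,j)}(\lambda)|\le C\sqrt{\lambda/(\lambda+\tau)}$, so $\norm{P_{[0,j)}g_0-g_0}\le C\gamma_0$. The second bound then follows from \eqref{eq:forward} and Lemma~\ref{lem:w}(a).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cycle}}

(a) The hypothesis says that $Mr\le\delta/2$. By \eqref{eq:qsc}, the Hessian lies between $e^{-\delta/2}A$ and $e^{\delta/2}A$ on the ball of radius $r$ about $x_0$. It therefore lies between $(1-\delta)A$ and $(1+\delta)A$ there. The points $x_0=x_1$ belong to this ball. Suppose that $x_0,\dots,x_J$ do, where $1\le J<K$. Then \eqref{eq:local} holds, and $e_1,\dots,e_J$ satisfy \eqref{eq:tol}. By Lemma~\ref{lem:gain} and \eqref{eq:errsum},
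\[
\sum_{j=1}^J\norm{x_{j+1}-x_j}\le2\sum_{j=1}^Jw_j\big(\norm{g_0}+\norm{g_j-g_0}+\norm{e_j}\big)\le C_1K^2(\norm{g_0}+\nu)
\]
for a universal constant $C_1$, which we take as the constant in the definition of $r$. So $x_{J+1}$ lies in the ball as well. Induction proves (a), and shows that \eqref{eq:gain} holds with $J=K$.

(b) Since $K^-=0$ and $w_K=K^2$, we have
\begin{equation}\label{eq:end}
g_K=P_{[0,K)}g_0+Qd_K,\qquad \norm{d_K}\le C(c_0\gamma_0+\nu).
\end{equation}
Lemma~\ref{lem:P}(d) gives $1-P_{[0,K)}(\lambda)^2\ge c\lambda/(\lambda+\tau)$. Consequently
\[
\norm{g_K}^2\le\norm{g_0}^2-c\gamma_0^2+2\gamma_0\norm{d_K}+\norm{d_K}^2 .
\]
For small $c_0$, Young's inequality turns this into
\begin{equation}\label{eq:mono}
\norm{g_K}^2\le\norm{g_0}^2-\tfrac c2\gamma_0^2+C\nu^2,
\end{equation}
which proves (b).

(c) Let $S=\sum_{j<K}\alpha_j$, so that $K^2/40\le S\le K^2$. By \eqref{eq:gain} and \eqref{eq:errsum},
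\[
\norm{x_K-x_0+Sg_0}\le CK^2(\gamma_0+\nu),\qquad \norm{g_K-g_0}\le C(\gamma_0+\nu).
\]
Convexity and Young's inequality give
\[
f(x_K)-f(x_0)\le g_K^\top(x_K-x_0)\le-\tfrac1{80}K^2\norm{g_0}^2+CK^2(\gamma_0^2+\nu^2).
\]
Add $C_2K^2$ times \eqref{eq:mono}. For a large universal $C_2$ the terms in $\gamma_0^2$ have a nonpositive sum, and (c) follows.

(d) If $A\succeq C_3K^{-2}I$ with $C_3$ large, then $\norm{P_{[0,K)}}\le1/4$ by Lemma~\ref{lem:P}(d). We also take $c_0$ so small that $Cc_0\le1/4$ in \eqref{eq:end}. Since $\gamma_0\le\norm{g_0}$, part (d) follows from \eqref{eq:end}. \qed

\end{document}
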